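\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\TF}{\mathrm{TF}_0}
\newcommand{\STF}{\overline{\mathrm{TF}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Qh}{\widehat Q}
\newcommand{\thh}{\widehat\theta}
\newcommand{\sh}{\widehat s}

\title{\textbf{The Greedy Bump Bias at Any Signal Strength:\\
A Sharp Two-Sided Bridge to the Look-Elsewhere Effect}}
\author{Claude}
\date{Autonomous unpublished manuscript}

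\begin{document}

\maketitle

\begin{abstract}
A fit that may choose among many signal templates overestimates the
amplitude of a real signal. On background alone, the same fit exceeds a
given threshold more often than a fixed-template fit does. Dorigo recently
connected the two effects: for a smooth template manifold, and as the
signal-to-noise ratio $Q$ tends to infinity, the amplitude bias $B(Q)$ is
half the logarithmic derivative of the trials factor, up to $o(Q^{-1})$.

We prove a connection that needs neither smoothness nor a strong signal.
Let $\tau(u)$ be the logarithmic derivative of the trials factor after an
explicit smoothing over thresholds. For every homogeneous template family
in Gaussian noise and every $Q>0$,
\[
  \tau(2Q)\;\le\;B(Q)\;\le\;\tau(Q).
\]
For an arbitrary family both inequalities hold once the bias is averaged
over the true template, with weights determined by the null field. There
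is no error term and no dependence on dimension.

Both bounds are optimal. Dorigo's relation is the case of asymptotic
equality on the left. For a closed smooth manifold we show that the gap
is the mean squared curvature divided by $8Q^3$, to leading order. For
general power-law trials factors his coefficient $1/2$ is replaced by the
interval $[1/2,1]$. Every value in $[1/2,1)$ occurs, and among location
searches with roughness exponent $\alpha\in(0,2]$ the value $1/2$ occurs
only for $\alpha=2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a resonance search, a source search or a scan for a transient, the
data are compared with a family of templates and the best match is
reported. This choice affects both testing and estimation. Under the
background-only hypothesis it multiplies the tail probability at
threshold $u$ by a trials factor $\TF(u)$, which is the look-elsewhere
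effect~\cite{Davies,GrossVitells}. Under a signal of amplitude $Q$,
measured in units of the fixed-template standard deviation, it makes the
fitted amplitude $\Qh$ too large on average.

Dorigo~\cite{Dorigo}, who calls the second effect the greedy bump bias,
showed that one effect can be read from the other. His Proposition~6.1
states that
\begin{equation}
  \E[\Qh-Q]=\frac12\,(\log\TF)'(Q)+o(Q^{-1}),
  \qquad Q\to\infty,
  \label{eq:dorigo}
\end{equation}
together with a companion formula for the likelihood gain. It assumes a
smooth nondegenerate $D$-dimensional template manifold, and it assumes
that the high-threshold expansion of $\TF$ may be differentiated. The
proof evaluates the two sides separately and finds $D/(2Q)$ for each.

Many searches fall outside this setting. At moderate $Q$ a remote
fluctuation can win the fit. The simulations of Ref.~\cite{Dorigo} show
that the bias then depends on the search range, which is absent from the
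leading term of Eq.~\eqref{eq:dorigo}. Sharp-edged windows and discrete
template banks have no tangent space to which the argument could be
applied.

Our first aim is to show that the null distribution controls the bias in
all these cases. We use a smoothed trials factor $\STF(u)$, which is an
explicit weighted average of $\TF$, and put $\tau=(\log\STF)'$. When the
bias does not depend on the true template, our main result is
\begin{equation}
  \tau(2Q)\le\E[\Qh-Q]\le\tau(Q)
  \qquad\text{for every }Q>0 .
  \label{eq:intro-main}
\end{equation}
Here $\Qh$ is the global maximum, so remote competitors are included.
Proposition~\ref{prop:bridge} gives the statement for arbitrary families.
Its proof evaluates neither side. Instead it couples the signal
experiment directly to a reweighted null experiment.

Our second aim is to place Eq.~\eqref{eq:dorigo} within these bounds. For
a smooth manifold $\tau(u)\sim D/u$, so halving $\tau$ and doubling its
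argument agree at leading order. Smooth families thus attain the lower
bound: they have the smallest bias that their trials factor allows. Rough
families have a strictly larger bias and can come arbitrarily close to
the upper bound.

Section~\ref{sec:related} describes earlier work, and
Sec.~\ref{sec:model} defines the model and the smoothed trials factor.
Section~\ref{sec:bridge} proves the two bounds and transfers them to the
likelihood gain. Section~\ref{sec:high} returns to the ordinary trials
factor at high threshold. Section~\ref{sec:examples} establishes
optimality through examples, and Sec.~\ref{sec:conclusions} concludes.
The calculations for smooth and rough templates are in
Appendices~\ref{app:smooth} and~\ref{app:rough}.

\section{Related work}
\label{sec:related}

\subsection{Trials factors and optimization bias}

For smooth searches, the high-threshold behavior of the trials factor
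goes back to Davies~\cite{Davies}, and Gross and
Vitells~\cite{GrossVitells} made it a practical tool in particle physics.
The local quadratic gain behind the bias $D/(2Q)$ appears in the power
calculation of Siegmund and Worsley~\cite{SiegmundWorsley}. Zubeldia et
al.~\cite{Zubeldia} studied the same bias in matched-filter cluster
searches. Reference~\cite{Dorigo} reviews this literature and combines
its two halves into Eq.~\eqref{eq:dorigo}. The next order on the two
sides is also classical. It is governed by Weyl's tube
formula~\cite{Weyl} and by the Bartlett correction in nonlinear
regression~\cite{Beale,McCullaghCox}.

For nonsmooth templates, the null tail is given by Pickands'
theorem~\cite{Pickands,LLR}. The rescaled likelihood under a signal
converges to a fractional Brownian motion with drift, as in the theory of
Ibragimov and Has'minskii~\cite{IH}. Apart from the Brownian and smooth
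cases, we know of no closed form for its mean supremum. The two sides
therefore cannot simply be evaluated and compared.

\subsection{Exponential moments of Gaussian maxima}

Our smoothed trials factor is a known object under other names. It is
the Wills functional of the dilated template set, in Vitale's Gaussian
representation~\cite{Vitale}. It is also the normalizing constant of
Shtarkov's normalized maximum likelihood~\cite{Shtarkov}.
Mourtada~\cite{Mourtada} identified the two and determined the logarithm
up to universal factors. Dospolova, Germanskov and
Zaporozhets~\cite{DGZ} related its growth to metric entropy and to path
regularity. For convex sets, Pathak and Zhivotovskiy~\cite{PZ} used it to
connect least squares with the dominant intrinsic volume, again up to
universal factors.

Zadik~\cite{Zadik} wrote the expected null maximum as an integral of the
maximum-likelihood risk over signal strength, and compared that risk with
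the Bayes risk. Khribch and Ch\'erief-Abdellatif~\cite{KCA} made the
comparison two-sided, with constants $1/2$ and $\sqrt2$. Together with
the identity of Guo, Shamai and Verd\'u~\cite{GSV}, Zadik's argument
bounds integrals of the bias from below by a mutual information. We use
this idea once, in Appendix~\ref{app:strict}. Equation~\eqref{eq:intro-main}
is of a different kind, since it compares the bias with a derivative at
each individual signal strength.

\subsection{Origin of the tools}

The lower bound uses Knothe's triangular map~\cite{Knothe} and the
inequality $a\ge1+\log a$, as in transport proofs of Gaussian
inequalities~\cite{Talagrand,Cordero}. The coupling in which we use them
was suggested by two sampling methods. One conditions on a noisy copy of
the current state, as the proximal sampler does~\cite{CCSW}. The other is
over-relaxation, which moves to the opposite side of a conditional
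distribution~\cite{Adler}. The upper bound is the easier half. It is a
Gaussian interpolation in the manner of the correlation inequalities of
Hu~\cite{Hu} and Harg\'e~\cite{Harge}.

\subsection{What is added here}

We claim no novelty for the functional $\STF$, for the interpolation
step, or for the separate null and signal asymptotics in the examples.
The contribution is the optimal finite-$Q$ bridge, above all the lower
bound at doubled threshold and the coupling that proves it. As a
consequence we determine the possible values of the coefficient in
Eq.~\eqref{eq:dorigo}, up to the question of whether the endpoint $1$ is
attained. We are not aware of an earlier statement of these results.

\section{Template model and smoothed trials factor}
\label{sec:model}

\subsection{Observation model}

A \emph{template family} is a continuous one-to-one map
$\theta\mapsto s(\theta)$ from a compact metric space $\M$ into the unit
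sphere of $\R^n$ or of a separable Hilbert space. The data are
$Qs(\theta_0)+\epsilon$, where $\epsilon$ is standard Gaussian white
noise. With $\rho(\theta,\theta')=\ip{s(\theta)}{s(\theta')}$, the null
and signal fields are
\[
  Z_0(\theta)=\ip{\epsilon}{s(\theta)},
  \qquad
  Z_Q(\theta)=Q\rho(\theta,\theta_0)+Z_0(\theta).
\]
Our only standing assumption is that $Z_0$ has continuous sample paths,
which is automatic in $\R^n$. Boundaries, corners and finite template
banks are all allowed. We write
\begin{equation}
  M_0=\max_{\M}Z_0,
  \qquad
  \Qh=\max_{\M}Z_Q,
  \qquad
  B(Q;\theta_0)=\E[\Qh-Q]\ge0 .
\end{equation}
By the Borell--TIS inequality~\cite{AdlerTaylor}, $\max|Z_0|$ has all
exponential moments. A continuous Gaussian process on a compact metric
space, whose increments between distinct points have nonzero variance,
almost surely has a unique maximizer~\cite[Lemma~2.6]{KimPollard}. We
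denote it by $\thh$. The subscript $0$ on $\E$ or $\Pr$ refers to $Q=0$.

The family is \emph{homogeneous} if any point of $\M$ can be sent to any
other by a bijection that preserves $\rho$. Examples are a location scan
on a periodic domain and an isotropic all-sky search. The bias then does
not depend on $\theta_0$, and we write $B(Q)$.

\subsection{Averaging over thresholds}

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail.
The ordinary and smoothed trials factors are
\begin{equation}
  \TF(u)=\frac{\Pr_0(M_0>u)}{\bar\Phi(u)},
  \qquad
  \STF(u)=\frac{\E_0\,e^{uM_0}}{e^{u^2/2}} .
\end{equation}
Both divide a global quantity by its fixed-template value. For $u>0$,
integration by parts gives
\begin{equation}
  \STF(u)=\int_{\R}\TF(v)\,k_u(v)\,dv,
  \qquad
  k_u(v)=u\,e^{uv-u^2/2}\,\bar\Phi(v).
  \label{eq:kernel}
\end{equation}
The kernel $k_u$ is the density of $u+\xi-\eta/u$, where $\xi$ is
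standard normal and $\eta$ is an independent unit exponential. For large
$u$, therefore, $\STF(u)$ averages the trials factor over a window of
about one unit around $u$. Its logarithmic derivative always exists:
\begin{equation}
  \tau(u)\equiv\frac{d}{du}\log\STF(u)
  =\frac{\E_0[M_0\,e^{uM_0}]}{\E_0[e^{uM_0}]}-u .
  \label{eq:tau}
\end{equation}

\subsection{Weighting the true template}

The same reweighting of the null experiment defines a distribution on
$\M$ and an averaged bias,
\begin{equation}
  \pi_u(\,\cdot\,)
  =\frac{\E_0[\mathbf 1\{\thh\in\cdot\,\}\,e^{uM_0}]}{\E_0[e^{uM_0}]},
  \qquad
  \bar B_u(Q)=\int_{\M}B(Q;\theta)\,\pi_u(d\theta).
  \label{eq:weights}
\end{equation}
Each template is weighted according to how often it is chosen by a high
background fluctuation. For a homogeneous family $\bar B_u=B$ for all $u$.

\section{A bridge at finite signal strength}
\label{sec:bridge}

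\subsection{An antithetic map}

The lower bound requires us to move a sample to the opposite side of its
distribution without changing that distribution. For a symmetric density
a reflection does this. The following lemma provides a substitute when
there is no symmetry.

\begin{lemma}[Antithetic map]
\label{lem:anti}
Let $p(x)=\exp[-|x|^2+h(x)]$ be a probability density on $\R^n$, with $h$
Lipschitz. There is a map $R:\R^n\to\R^n$ that preserves the law $p$ and
satisfies
\begin{equation}
  \int\ip{\nabla\log p(x)}{R(x)}\,p(x)\,dx\ge n .
\end{equation}
\end{lemma}

\begin{proof}
Put $\check p(x)=p(-x)$. Let $p_i$ and $\check p_i$ be the conditional
densities of the $i$th coordinate given the preceding ones. They are
positive and continuous. Define $K_i(x_1,\ldots,x_i)$ successively by
\begin{equation}
  \int_{-\infty}^{K_i}\check p_i(t\mid K_1,\ldots,K_{i-1})\,dt
  =\int_{-\infty}^{x_i}p_i(t\mid x_1,\ldots,x_{i-1})\,dt .
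  \label{eq:knothe}
\end{equation}
The map $K$ transports $p$ to $\check p$, so $R=-K$ preserves $p$. Each
$K_i$ is continuously differentiable in $x_i$, and differentiating
Eq.~\eqref{eq:knothe} gives
\[
  \partial_iK_i>0,
  \qquad
  \prod_i\partial_iK_i=\frac{p(x)}{\check p(K(x))}.
\]

We have $K\in L^2(p)$ and $|\nabla\log p|\le C(1+|x|)$. Hence $pK_i$ and
$K_i\partial_ip$ are integrable on $\R^n$, and so on almost every line in
direction $i$. On such a line, integrate by parts between endpoints that
tend to $\pm\infty$ and along which $pK_i\to0$. Since
$p\,\partial_iK_i\ge0$, the limit exists by monotone convergence, and we
obtain $-\int K_i\,\partial_ip=\int p\,\partial_iK_i$. Summing over $i$
and using $a\ge1+\log a$,
\[
  \int\ip{\nabla p}{R}
  =\int p\sum_i\partial_iK_i
  \ge n+\int p\log p-\int\check p\log\check p=n . \qedhere
\]
\end{proof}

\subsection{The two bounds}

\begin{proposition}[Two-sided bridge]
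\label{prop:bridge}
For every template family and every $u>0$,
\begin{equation}
  \boxed{\;
  \bar B_u(u)\;\le\;\frac{d}{du}\log\STF(u)\;\le\;\bar B_u(u/2).
  \;}
  \label{eq:main}
\end{equation}
In particular, for every $Q>0$,
\[
  \max_\theta B(Q;\theta)\ge\tau(2Q),
  \qquad
  \min_\theta B(Q;\theta)\le\tau(Q),
\]
and for a homogeneous family
\begin{equation}
  \boxed{\;\tau(2Q)\;\le\;B(Q)\;\le\;\tau(Q).\;}
  \label{eq:main-hom}
\end{equation}
\end{proposition}

\begin{proof}
We first take a finite family $s_1,\ldots,s_N$, which we may place in
$\R^n$. Let $M(x)=\max_i\ip{x}{s_i}$, and let $\sh(x)$ be the maximizing
template. Almost everywhere it is unique and equals $\nabla M(x)$. Let
$X$ have density
\[
  \nu(x)\propto\exp\bigl[uM(x)-\tfrac12|x|^2\bigr],
\]
and let $\epsilon\sim N(0,I_n)$ be independent of $X$. By
Eqs.~\eqref{eq:tau} and~\eqref{eq:weights},
\begin{equation}
  \E M(X)=u+\tau(u),
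  \qquad
  \E M\bigl(Q\sh(X)+\epsilon\bigr)=Q+\bar B_u(Q).
  \label{eq:dictionary}
\end{equation}

\medskip\noindent\textit{Lower bound on the bias.}\quad
Define the fit residual at amplitude $u$ and its length,
\[
  r(x)=x-u\sh(x)=-\nabla\log\nu(x),
  \qquad
  d(x)=|r(x)|=\min_i|x-us_i| .
\]
Integration by parts gives $\E\ip{r(X)}{X}=n$. Since
$\ip{r(x)}{x}=d(x)^2+u[M(x)-u]$, it follows that
\begin{equation}
  \sigma^2\equiv\E\,d(X)^2=n-u\,\tau(u).
  \label{eq:res-null}
\end{equation}
Next consider an observation with doubled noise,
$Y=u\sh(X)+2\epsilon$. We have $\E|Y|^2=u^2+4n$. Since $M(Y)=2M(Y/2)$,
Eq.~\eqref{eq:dictionary} gives $\E M(Y)=u+2\bar B_u(u/2)$. From
$d(y)^2=|y|^2-2uM(y)+u^2$ we obtain
\begin{equation}
  \E\,d(Y)^2=4\bigl[n-u\,\bar B_u(u/2)\bigr].
  \label{eq:res-signal}
\end{equation}
The right inequality in Eq.~\eqref{eq:main} is thus equivalent to
$\E\,d(Y)^2\le4\sigma^2$. We prove it by constructing a sample from $\nu$
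within root-mean-square distance $\sigma$ of $Y$.

Put $V=X+\epsilon$. Given $V=v$, the vector $X$ has density
\[
  p_v(x)\propto\exp\bigl[-|x|^2+\ip{v}{x}+uM(x)\bigr].
\]
Its score at the realized point is
\[
  S\equiv\nabla\log p_V(X)=\epsilon-r(X),
  \qquad\text{and}\qquad
  Y=V+S .
\]
Let $R_v$ be the map of Lemma~\ref{lem:anti} for $p_v$. It is jointly
measurable in $(v,x)$ by Eq.~\eqref{eq:knothe}. Set $X'=R_V(X)$. Then
$(V,X')$ has the same law as $(V,X)$, and $\E\ip{S}{X'}\ge n$. Moreover
\[
  \E|S|^2=n+\sigma^2,
  \qquad
  \E|V-X'|^2=n,
  \qquad
  \E\ip{S}{V}=\E|\epsilon|^2-\E\ip{r(X)}{X}=0 .
\]
Expanding the square of $Y-X'=S+(V-X')$ gives
\begin{equation}
  \E|Y-X'|^2=(n+\sigma^2)+n-2\,\E\ip{S}{X'}\le\sigma^2 .
  \label{eq:coupling}
\end{equation}
Finally, $d(Y)\le|Y-X'|+d(X')$ and $\E\,d(X')^2=\sigma^2$. Minkowski's
inequality now gives $\E\,d(Y)^2\le4\sigma^2$.

\medskip\noindent\textit{Upper bound on the bias.}\quad
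For $b>0$ let $F(x)=b^{-1}\log\sum_ie^{b\ip{x}{s_i}}$. This function is
smooth and convex, with bounded first and second derivatives. Let $X_b$
be independent of $\epsilon$, with density proportional to
$\exp[uF(x)-|x|^2/2]$, and put
\[
  Y_t=tX_b+(1-t)\,u\nabla F(X_b)+\sqrt{1-t^2}\,\epsilon,
  \qquad 0\le t\le1 .
\]
For $t<1$,
\[
  \frac{d}{dt}\E F(Y_t)
  =\E\ip{\nabla F(Y_t)}{X_b-u\nabla F(X_b)}
  -\frac{t}{\sqrt{1-t^2}}\,\E\ip{\nabla F(Y_t)}{\epsilon}.
\]
Integration by parts in $X_b$ turns the first term into
\[
  \E\tr\bigl\{\nabla^2F(Y_t)\,[\,tI+(1-t)u\nabla^2F(X_b)\,]\bigr\}.
\]
Integration by parts in $\epsilon$ turns the subtracted term into
$t\,\E\tr\nabla^2F(Y_t)$. Hence
\[
  \frac{d}{dt}\E F(Y_t)
  =u(1-t)\,\E\tr\bigl[\nabla^2F(Y_t)\nabla^2F(X_b)\bigr]\ge0,
\]
because both Hessians are positive semidefinite. Therefore
$\E F(u\nabla F(X_b)+\epsilon)\le\E F(X_b)$. As $b\to\infty$, $F\to M$
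uniformly and $\nabla F\to\sh$ almost everywhere, with $|\nabla F|\le1$.
Dominated convergence and Eq.~\eqref{eq:dictionary} give
$\bar B_u(u)\le\tau(u)$.

\medskip\noindent\textit{General families.}\quad
Take finite sets $\M_k$ increasing to a dense subset of $\M$. Let $M_k$
and $\thh_k$ be the maximum and the maximizer of $Z_0$ on $\M_k$, and let
$Z_0'$ be an independent copy of $Z_0$. For the family $\M_k$, the
quantities $u+\tau(u)$ and $Q+\bar B_u(Q)$ equal
\[
  \frac{\E[e^{uM_k}M_k]}{\E[e^{uM_k}]}
  \qquad\text{and}\qquad
  \frac{\E\bigl[e^{uM_k}\max_{\theta\in\M_k}
  \{Q\rho(\theta,\thh_k)+Z_0'(\theta)\}\bigr]}{\E[e^{uM_k}]} .
\]
Continuity and uniqueness of the maximizer give $M_k\to M_0$ and
$\thh_k\to\thh$ almost surely. All the integrands are bounded in absolute
value by $e^{u\max|Z_0|}(1+Q+\max|Z_0|+\max|Z_0'|)$, which is integrable.
So Eq.~\eqref{eq:main} passes to the limit. The remaining statements
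follow by taking $u=2Q$ and $u=Q$.
\end{proof}

\subsection{Why the threshold doubles}

Equation~\eqref{eq:res-null} expresses the slope of the smoothed trials
factor as a fit residual in the reweighted null experiment.
Equation~\eqref{eq:res-signal} expresses the bias as a fit residual under
a signal. The coupling shows that doubling the noise gives a residual at
most twice the null one. Doubling the noise at amplitude $u$ is the same
as observing a signal of strength $Q=u/2$.

When $\tau(u)\sim D/u$, this change of argument produces the factor $1/2$
in Eq.~\eqref{eq:dorigo}. The form $\tau(2Q)$ is also correct at the
opposite end of the range. As $Q\to0$, all three members of
Eq.~\eqref{eq:main-hom} tend to $\E_0M_0$, whereas $\tau(Q)/2$ tends to
half of that value.

\begin{remark}[Some smoothing and averaging are needed]
For the family $\{s,-s\}$ one has $\TF(u)=2$ for all $u\ge0$, although
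$B(Q)>0$. No multiple of the unsmoothed derivative at a positive
threshold can therefore bound the bias from above. If an isolated
template is added to a smooth closed curve, its bias is exponentially
small in $Q^2$, while $\tau(u)\sim1/u$. The lower bound therefore cannot
hold at every template of every family.
\end{remark}

\begin{remark}[A scan over an interval]
Suppose that $\rho$ is translation invariant, that the search range is
$[-L,L]$, and that the signal is at $0$, as in the crossover study of
Ref.~\cite{Dorigo}. For each $\theta\in[0,L]$ we have
$[0,L]-\theta\subset[-L,L]$, and enlarging a search can only increase the
bias. Hence $B(Q;0)\ge\tau_{[0,L]}(2Q)$, where the subscript indicates the
range of the null search. No averaging appears in this bound.
\end{remark}

\subsection{The likelihood gain}

Let $\Delta q=\Qh^2-Z_Q(\theta_0)^2$ be the gain in the
twice-log-likelihood ratio, in the form used in Ref.~\cite{Dorigo}.

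\begin{corollary}[Gain at finite signal strength]
\label{cor:gain}
For a homogeneous family and every $Q>0$,
\[
  2Q\,\tau(2Q)+\tau(2Q)^2-\frac4Q\,\tau(Q/2)
  \;\le\;\E[\Delta q]\;\le\;
  2Q\,\tau(Q)+\tau(Q)^2 .
\]
\end{corollary}

\begin{proof}
Fix $\theta_0$ and abbreviate $B(Q)=B(Q;\theta_0)$. Put
$\delta=\Qh-Z_Q(\theta_0)$ and $\ell(Q)=\E[1-\rho(\thh,\theta_0)]$, where
$\thh$ maximizes $Z_Q$. Then $\E\delta=B(Q)$. Evaluating $Z_{Q/2}$ at the
same $\thh$ gives $B(Q/2)\ge B(Q)+Q\ell(Q)/2$. Thus, for any family,
\begin{equation}
  \ell(Q)\le 2B(Q/2)/Q .
  \label{eq:ell}
\end{equation}
For a finite family containing $\theta_0$, the gain $\delta$ is a
Lipschitz function of $\epsilon$ with gradient $s(\thh)-s(\theta_0)$.
Gaussian integration by parts gives $\E[Z_0(\theta_0)\delta]=-\ell$, and
the Gaussian Poincar\'e inequality gives $\Var\delta\le2\ell$. Since
$\Delta q=2[Q+Z_0(\theta_0)]\delta+\delta^2$,
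\[
  0\le 2QB(Q)+B(Q)^2-\E[\Delta q]\le 4B(Q/2)/Q .
\]
This extends to general families by dominated convergence. Now apply
Eq.~\eqref{eq:main-hom}, noting that $\tau\ge0$ by Eq.~\eqref{eq:main}.
\end{proof}

\section{The high-threshold limit}
\label{sec:high}

\subsection{Return to the ordinary trials factor}

Smoothing has no effect at leading order when the trials factor follows a
power law, in the sense that it is differentiable for large $u$ and
\begin{equation}
  u\,(\log\TF)'(u)\longrightarrow\kappa\in(0,\infty).
  \label{eq:power}
\end{equation}
The hypotheses of Ref.~\cite{Dorigo} give Eq.~\eqref{eq:power} with
$\kappa=D$. Here $\kappa$ need not be an integer.

\begin{corollary}[Range of the bridge coefficient]
\label{cor:high}
If Eq.~\eqref{eq:power} holds, then $\STF(u)\sim\TF(u)$ and
$u\tau(u)\to\kappa$. Consequently
\[
  \liminf_{Q\to\infty}Q\,\bar B_{2Q}(Q)\ge\frac\kappa2,
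  \qquad
  \limsup_{Q\to\infty}Q\,\bar B_{Q}(Q)\le\kappa .
\]
For a homogeneous family,
\begin{equation}
  \frac12(\log\TF)'(Q)-o(Q^{-1})
  \le B(Q)\le
  (\log\TF)'(Q)+o(Q^{-1}),
  \label{eq:range}
\end{equation}
and $\kappa-o(1)\le\E[\Delta q]\le2\kappa+o(1)$.
\end{corollary}

\begin{proof}
With $\xi$ and $\eta$ as after Eq.~\eqref{eq:kernel}, put
\[
  \zeta=\xi-\frac\eta u,
  \qquad
  w_u=u\left[\frac{\TF(u+\zeta)}{\TF(u)}-1\right].
\]
We have $\partial_uk_u(v)=(v-u+1/u)k_u(v)$ and $\E[\zeta+1/u]=0$. Hence
\[
  \frac{\STF(u)}{\TF(u)}=1+\frac{\E w_u}{u},
  \qquad
  \frac{u\,\STF'(u)}{\TF(u)}=\E\bigl[w_u(\zeta+1/u)\bigr].
\]
By Eq.~\eqref{eq:power}, $w_u\to\kappa\xi$ pointwise. On the event
$\zeta\ge-u/2$ we have $|w_u|\le C|\zeta|e^{C|\zeta|/u}$ for large $u$,
and $|\zeta|\le|\xi|+\eta$, so dominated convergence applies. The
complementary event has probability at most $2e^{-u^2/32}$. On it
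$|w_u|\le Cu$, because $\TF$ is at least one, is bounded on every
half-line $(-\infty,u_0]$, and is eventually increasing. Its contribution
therefore vanishes. The two displayed ratios tend to $1$ and $\kappa$.
The remaining claims follow from Proposition~\ref{prop:bridge} and
Corollary~\ref{cor:gain}.
\end{proof}

\subsection{Differentiating the power law}

Tail theorems usually give $\TF$ without its derivative. For periodic
scans the derivative follows with no further hypothesis.

\begin{lemma}[Periodic scans]
\label{lem:diff}
Let $\M=(\R/\Z)^D$ and $\rho(\theta,\theta')=\rho(\theta-\theta')$. If
$\TF(u)\sim Cu^\kappa$ with $C,\kappa>0$, then Eq.~\eqref{eq:power} holds.
\end{lemma}

\begin{proof}
By symmetry, the maximum of $Z_0$ on the subgroup
$\Gamma_k=(2^{-k}\Z/\Z)^D$ has density $\phi(v)T_k(v)$, where
\[
  T_k(v)=|\Gamma_k|\,
  \Pr\bigl\{Z_0(\theta)-\rho(\theta)Z_0(0)\le v[1-\rho(\theta)]
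  \text{ for all }\theta\in\Gamma_k\bigr\}.
\]
This function is nondecreasing, which implies $T_k\le1/\bar\Phi$. The
event is convex jointly in $v$ and the noise. Marginals of log-concave
functions are log-concave (Pr\'ekopa's theorem; see~\cite{BL}), so $T_k$
is log-concave. By Helly's selection theorem and bounded convergence,
$M_0$ has a density $\phi T$ with $T$ nondecreasing and log-concave.

Monotonicity gives
\[
  \TF(u-1)-\TF(u)\frac{\bar\Phi(u)}{\bar\Phi(u-1)}\le T(u)\le\TF(u),
\]
so $T(u)\sim Cu^\kappa$. By concavity, the one-sided derivatives of
$\log T$ at $u$ lie between its mean slopes on $[u,(1+h)u]$ and
$[(1-h)u,u]$. Letting $u\to\infty$ and then $h\to0$ gives
$T'(u)\sim\kappa Cu^{\kappa-1}$. Finally,
\[
  \TF'(u)=\frac{\phi(u)}{\bar\Phi(u)}\bigl[\TF(u)-T(u)\bigr]
  =\frac{\phi(u)}{\bar\Phi(u)^2}\int_u^\infty T'(v)\bar\Phi(v)\,dv
  \sim\kappa Cu^{\kappa-1}. \qedhere
\]
\end{proof}

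\section{Examples and optimality}
\label{sec:examples}

\subsection{A signal of unconstrained shape}

Let the templates fill the unit sphere of $\R^n$, $n\ge2$. After
reweighting by $e^{uM_0}$, the null maximum has density proportional to
$v^{n-1}e^{uv-v^2/2}$ on $v>0$. Under this law $v$ has mean $u+\tau(u)$,
and integration by parts shows that $v(v-u)$ has mean $n$. The variance
is at most one by the Brascamp--Lieb inequality~\cite{BL}, because the
log-density has second derivative at most $-1$. Thus
$\tau(u)[\tau(u)+u]\ge n-1$.

Under the signal, $(Q+B)^2\le\E\Qh^2=Q^2+n$, so $B(B+2Q)\le n$. Taking
$u=2Q$ and using Eq.~\eqref{eq:main-hom} gives
\begin{equation}
  1\le\frac{B(Q)}{\tau(2Q)}\le\frac{n}{n-1}
  \qquad\text{for all }Q>0 .
  \label{eq:sphere}
\end{equation}
As $n\to\infty$, the lower bound is therefore attained uniformly over all
signal strengths.

\subsection{Smooth manifolds}

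Suppose that the templates form a compact $C^\infty$ submanifold of
$\R^n$, of dimension $D\ge1$ and without boundary. Let $A_{ij}$ be its
second fundamental form in $\R^n$. This is the component of
$\partial_i\partial_js$ normal to the manifold, in coordinates that are
orthonormal at the point considered. Put $|A|^2=\sum_{ij}|A_{ij}|^2$ and
$H=\sum_iA_{ii}$, and let $\av$ denote the volume average.

\begin{proposition}[Curvature remainder]
\label{prop:smooth}
As $Q,u\to\infty$, uniformly in $\theta$,
\begin{align}
  B(Q;\theta)&=\frac{D}{2Q}+\frac{2|A|^2-|H|^2}{8Q^3}+O(Q^{-4}),
  \label{eq:smooth-B}\\
  \tau(u)&=\frac Du-\frac{\av(|H|^2-|A|^2)}{u^3}+O(u^{-5}).
  \label{eq:smooth-tau}
\end{align}
The gap in the lower bound is
\begin{equation}
  \bar B_{2Q}(Q)-\tau(2Q)=\frac{\av|A|^2}{8Q^3}+O(Q^{-4}).
  \label{eq:smooth-gap}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:smooth}. In particular
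$B(Q;\theta)=\tau(2Q)+O(Q^{-3})$ at every template. For these manifolds
this is a form of Eq.~\eqref{eq:dorigo} with a smaller error and no
differentiability hypothesis.

The coefficient in Eq.~\eqref{eq:smooth-B} is local, so it can be checked
against the Gaussian location and location--scale examples of
Ref.~\cite{Dorigo}. There $(|A|^2,|H|^2)$ equals $(3,3)$ and $(14,10)$.
These values give $3/8$ and $9/4$, in agreement with that paper.

\subsection{Rough templates}

Consider a location scan on the circle $\R/\Z$, with a
translation-invariant overlap that satisfies
\begin{equation}
  1-\rho(t)\sim c|t|^\alpha\quad(t\to0),
  \qquad c>0,\quad 0<\alpha\le2 .
  \label{eq:rough}
\end{equation}
Such families exist for every $\alpha$ in this range, for instance with
$\rho(t)=\exp(-|\sin\pi t|^\alpha)$. Let $W_\alpha$ be two-sided fractional
Brownian motion, normalized by $W_\alpha(0)=0$ and
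$\E[W_\alpha(y)-W_\alpha(y')]^2=2|y-y'|^\alpha$. Define
\[
  m_\alpha=\E\sup_{y\in\R}\bigl[W_\alpha(y)-|y|^\alpha\bigr],
  \qquad
  \beta_\alpha=\frac{\alpha\,m_\alpha}{2}.
\]

\begin{proposition}[Bridge coefficient for rough templates]
\label{prop:rough}
Under Eq.~\eqref{eq:rough}, condition~\eqref{eq:power} holds with
$\kappa=2/\alpha$, and
\begin{equation}
  B(Q)=\beta_\alpha\,(\log\TF)'(Q)+o(Q^{-1}).
  \label{eq:rough-bridge}
\end{equation}
The coefficient is continuous on $(0,2]$, lies in $[1/2,1]$, and satisfies
\[
  \beta_\alpha=\tfrac12\iff\alpha=2,
  \qquad
  \beta_1=\tfrac34,
  \qquad
  \lim_{\alpha\to0}\beta_\alpha=1 .
\]
In particular it takes every value in $[1/2,1)$.
\end{proposition}

The proof is in Appendix~\ref{app:rough}. A sliding rectangular window
has $\alpha=1$. Its leading bias is $3/(2Q)$, whereas
Eq.~\eqref{eq:dorigo}, used outside its hypotheses, would give $1/Q$.

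Proposition~\ref{prop:rough} shows that both constants in
Eq.~\eqref{eq:range} are optimal. Since $\tau(u)\sim\kappa/u$ in these
examples, it also shows that neither side of Eq.~\eqref{eq:main-hom} can
be improved by a constant factor, either in front of $\tau$ or in its
argument. This remains so if only large $Q$ is considered.

\section{Conclusions}
\label{sec:conclusions}

The connection between the greedy bump bias and the look-elsewhere effect
does not depend on a tangent-space approximation. In Gaussian noise it
holds at every signal strength, as
\[
  \boxed{\;
  \frac{d\log\STF}{du}\bigg|_{u=2Q}
  \le\E[\Qh-Q]\le
  \frac{d\log\STF}{du}\bigg|_{u=Q}
  \;}
\]
for homogeneous families, and in the averaged form~\eqref{eq:main} for all
others. Local adjustment of the template and competition from remote
peaks are both included.

The relation of Ref.~\cite{Dorigo} describes the lower end of this range.
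Closed smooth manifolds approach that end with a curvature remainder of
order $Q^{-3}$. Rough templates stay away from it, and as their roughness
increases they approach the upper end.

\subsection{Limitations and open questions}

For an inhomogeneous family the bounds concern an average over the true
template. Bounds at a prescribed template would need a local version of
the trials factor. We have not decided whether a single family with a
power-law trials factor can have coefficient exactly $1$, nor whether
$\beta_\alpha$ is monotone. Finally, both halves of the proof use Gaussian
integration by parts, and the corresponding finite-sample question for
Poisson counts remains open.

\appendix

\section{Curvature expansions}
\label{app:smooth}

This appendix proves Proposition~\ref{prop:smooth}. By compactness, all
constants are uniform in the true template $s_0$.

\subsection{Signal side}

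With $\delta=\Qh-Z_Q(\theta_0)$ we have $\E\delta=B(Q;\theta_0)$ and
\begin{equation}
  Q\delta=\max_s\Bigl[Q\ip{\epsilon}{s-s_0}-\tfrac12Q^2|s-s_0|^2\Bigr].
  \label{eq:app-max}
\end{equation}
Thus $0\le Q\delta\le|\epsilon|^2/2$, and the maximizer satisfies
$|s-s_0|\le2|\epsilon|/Q$. The event $|\epsilon|>Q^{1/4}$ contributes less
than any power of $1/Q$ to the expectations below. On its complement, for
large $Q$, the maximizer has geodesic normal coordinates $t=y/Q$ with
$|y|\le3|\epsilon|$.

In these coordinates
\[
  s(t)-s_0=e(t)+\tfrac12A(t,t)+\tfrac16C(t,t,t)+O(|t|^4),
\]
where $e$ is a linear isometry onto the tangent space. Geodesics have
constant speed, so $\ip{e(t)}{C(t,t,t)}=-|A(t,t)|^2$. Hence
\[
  |s(t)-s_0|^2=|t|^2-\tfrac1{12}|A(t,t)|^2+O(|t|^5).
\]
Define $g$ by $g^Ty=\ip{\epsilon}{e(y)}$, and put
$N_{ij}=\ip{\epsilon}{A_{ij}}$. The vector $g\sim N(0,I_D)$ is independent
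of the matrix $N$. Write $\mathcal E=(1+|\epsilon|)^5/Q^3$. The bracket in
Eq.~\eqref{eq:app-max} equals $g^Ty-|y|^2/2+P(y)+O(\mathcal E)$, where
\[
  P(y)=\frac{y^TNy}{2Q}
  +\frac1{Q^2}\Bigl[\tfrac16\ip{\epsilon}{C(y,y,y)}
  +\tfrac1{24}|A(y,y)|^2\Bigr].
\]
On the ball $|y|\le3|\epsilon|$ we have $\|\nabla^2P\|=O(|\epsilon|/Q)$.
Also $\nabla P(g)=Ng/Q+O(|\epsilon|^3/Q^2)$, and $g+\nabla P(g)$ lies in
the ball. Expanding about $y=g$ and maximizing gives
\[
  Q\delta=\tfrac12|g|^2+P(g)+\frac{|Ng|^2}{2Q^2}+O(\mathcal E).
\]
The required Gaussian moments are
\begin{gather*}
  \E[g^TNg]=0,
  \qquad
  \E|Ng|^2=|A|^2,\\
  -\E\ip{\epsilon}{C(g,g,g)}=\E|A(g,g)|^2=|H|^2+2|A|^2 .
\end{gather*}
The coefficient of $Q^{-2}$ in $\E[Q\delta]$ is therefore
$\frac12|A|^2-\frac18(|H|^2+2|A|^2)$. This proves
Eq.~\eqref{eq:smooth-B}.

\subsection{Null side}

Let $d_1(y)$ be the distance from $y$ to the template manifold. The
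substitution $\epsilon=uy$ gives
\[
  \STF(u)=\Bigl(\frac{u^2}{2\pi}\Bigr)^{n/2}
  \int_{\R^n}e^{-u^2d_1(y)^2/2}\,dy,
\]
and $\pi_u$ is the law of the nearest template under this weight. In a
sufficiently thin fixed tube, write $y=s+z$ with $z$ normal at $s$. The
volume element is $\det(I-\ip{z}{A})\,dz\,d\mathrm{vol}(s)$, as in
Ref.~\cite{Weyl}.

Now discard the exterior of the tube and extend the $z$ integral to the
whole normal space. The errors are integrals of $u^ne^{-u^2a^2/2}$, over
distances $a$ bounded away from zero, against fixed measures of
polynomial growth. They and their $u$-derivatives are $O(e^{-c'u^2})$. Up
to such errors,
\[
  \STF(u)\,\pi_u(ds)
  =\Bigl(\frac{u^2}{2\pi}\Bigr)^{D/2}\,
  \E\det(I-N/u)\;d\mathrm{vol}(s).
\]
The expectation is a polynomial in $u^{-2}$ that begins with
$1+(|H|^2-|A|^2)/(2u^2)$. Integrating over $s$ and taking the logarithmic
derivative proves Eq.~\eqref{eq:smooth-tau}. The same formula shows that
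$\pi_u$ is within $O(u^{-2})$ of normalized volume in total variation.
The leading term of Eq.~\eqref{eq:smooth-B} does not depend on $\theta$,
so averaging it and subtracting $\tau(2Q)$ proves
Eq.~\eqref{eq:smooth-gap}.

\section{Calculations for rough templates}
\label{app:rough}

This appendix proves Proposition~\ref{prop:rough}.

\subsection{The two limits}

Pickands' theorem~\cite{Pickands,LLR} states that, under
Eq.~\eqref{eq:rough} and if $\rho<1$ on $(0,L]$,
\[
  \Pr\Bigl(\max_{[0,L]}Z_0>u\Bigr)
  \sim L\,\mathcal H_\alpha\,c^{1/\alpha}u^{2/\alpha}\,\bar\Phi(u),
  \qquad 0<\mathcal H_\alpha<\infty .
\]
Bound the tail on the circle from below by arcs of length $L\uparrow1$,
and from above by two half-circles. This gives
$\TF(u)\sim\mathcal H_\alpha c^{1/\alpha}u^{2/\alpha}$.
Lemma~\ref{lem:diff} then gives Eq.~\eqref{eq:power} with
$\kappa=2/\alpha$.

On the signal side take $\theta_0=0$ and $t=(cQ^2)^{-1/\alpha}y$, and set
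\[
  U_Q(y)=Q[Z_0(t)-Z_0(0)],
  \qquad
  v_Q(y)=Q^2[1-\rho(t)] .
\]
Then $QB(Q)=\E\sup(U_Q-v_Q)$, where the supremum is over $|t|\le1/2$. The
increments of $U_Q$ have variance $2v_Q(y-y')$. We have
$v_Q(y)\to|y|^\alpha$, with $v_Q(y)\le c_2|y|^\alpha$ everywhere and
$v_Q(y)\ge c_1|y|^\alpha$ on the search range. Convergence of covariances
and Kolmogorov's tightness criterion show that $U_Q$ converges in law to
$W_\alpha$ in $C[-a,a]$, for every $a>0$.

Dudley's entropy bound and the Borell--TIS inequality~\cite{AdlerTaylor}
give
\[
  \E\sup_{|y|\le2a}|U_Q(y)|^4\le Ca^{2\alpha},
\]
uniformly in $Q$ and $a$. This provides uniform integrability on bounded
intervals. Since $(x-b)_+\le x^4/b^3$ for $b>0$, it also gives
\[
  \E\Bigl[\sup_{a\le|y|\le2a}(U_Q-v_Q)\Bigr]_+\le C'a^{-\alpha},
\]
with $y$ restricted to the search range. This bound is summable over
$a=2^j$, $j\ge0$, and holds for $W_\alpha$ as well. Hence
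$QB(Q)\to m_\alpha<\infty$, which proves Eq.~\eqref{eq:rough-bridge}.
Corollary~\ref{cor:high} now gives $1/2\le\beta_\alpha\le1$.

The constants above are locally uniform in $\alpha\in(0,2]$. The same
argument, applied to $W_{\alpha'}$ as $\alpha'\to\alpha$, shows that
$m_\alpha$ is continuous.

For $\alpha=2$ we have $W_2(y)=\sqrt2\,\xi y$ with $\xi$ standard normal,
so $m_2=1/2$. For $\alpha=1$ the suprema over the two half-lines are
independent unit exponentials, so $m_1=3/2$. Thus $\beta_2=1/2$ and
$\beta_1=3/4$.

\subsection{The limit of small exponent}

Put $w=\E\sup_{[0,1]}W_\alpha$. Restricting the supremum to
$[0,v^{1/\alpha}]$ and using self-similarity gives
$m_\alpha\ge\sup_{v>0}(w\sqrt v-v)=w^2/4$. We bound $w$ by the usual
comparison with a branching random walk.

Fix an integer $J\ge2$, put $r=(2J)^{-\alpha}$, and consider the points
\[
  \sum_{k=1}^{k_0}2j_k(2J)^{-k}\in[0,1],
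  \qquad j_k\in\{0,\ldots,J-1\}.
\]
Two such points whose digits first differ at level $k$ are at least
$(2J)^{-k}$ apart. The corresponding increment of $W_\alpha$ has variance
at least $2r^k$. On the $J$-ary tree of digits, give the edges at level
$l$ independent centered Gaussian weights of variance $(1-r)r^l$. The
difference of the two path sums has variance at most $2r^k$.

By the Sudakov--Fernique inequality~\cite{AdlerTaylor}, $w$ is at least
the expected largest path sum. Follow the best edge at each level and
let $k_0\to\infty$. This gives
\[
  w\ge e_J\,\frac{\sqrt{r(1-r)}}{1-\sqrt r},
\]
where $e_J\sim\sqrt{2\log J}$ is the expected maximum of $J$ independent
standard normals. Take $J=\lfloor e^{h/\alpha}\rfloor$ with $h>0$ fixed.
As $\alpha\to0$ we have $r\to e^{-h}$ and $\alpha e_J^2\to2h$. Letting
$h\to0$ afterwards gives $\liminf\alpha w^2\ge8$, and so
$\liminf\beta_\alpha\ge1$. Since $\beta_\alpha\le1$, the limit is $1$.

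\subsection{Strict inequality for exponents below two}
\label{app:strict}

Let $\alpha<2$. The number $m_\alpha$ depends only on $\alpha$, so we may
choose a convenient family. Take
\[
  s(\theta)=\bigl(\sqrt{a_k}\,e^{2\pi ik\theta}\bigr)_{k\in\Z},
  \qquad
  a_k\propto(1+|k|)^{-1-\alpha},
  \qquad
  \sum_ka_k=1,
\]
in complex $\ell^2$ regarded as a real Hilbert space. Comparing
$1-\rho(t)=\sum_ka_k(1-\cos2\pi kt)$ with its Riemann integral verifies
Eq.~\eqref{eq:rough}.

Following Zadik~\cite{Zadik}, we compare the fit with the Bayes
estimator. Let $\theta_0$ be uniform. At amplitude $q$, let $\bar s$ be
the posterior mean of $s(\theta_0)$ and let $I(q)$ be the mutual
information between $\theta_0$ and the data. With $\ell$ as in
Eq.~\eqref{eq:ell}, orthogonality gives
\[
  2\ell(q)=\E|s(\theta_0)-\bar s|^2+\Omega(q),
  \qquad
  \Omega(q)=\E|s(\thh)-\bar s|^2 .
\]
The function $B$ is the expectation of a maximum of affine functions of
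$q$. It is therefore convex, with subgradient $-\ell(q)$. The
Guo--Shamai--Verd\'u identity~\cite{GSV}, which holds also in infinite
dimension~\cite{Zakai}, states that $I'(q)=q\,\E|s(\theta_0)-\bar s|^2$.
Multiplying the last display by $q$ and integrating gives
\begin{equation}
  2\int_0^QB(q)\,dq-2QB(Q)=I(Q)+\int_0^Qq\,\Omega(q)\,dq .
  \label{eq:app-area}
\end{equation}
The left side is $[2m_\alpha+o(1)]\log Q$. We bound the two terms on the
right.

Apply the variational formula for relative entropy with the test function
$-Q^2[1-\rho(\thh-\theta_0)]$. Equation~\eqref{eq:ell} shows that
$Q^2\ell(Q)$ is bounded, so
\[
  I(Q)\ge-Q^2\ell(Q)-\log\int_0^1e^{-Q^2[1-\rho(t)]}\,dt
  \ge\frac2\alpha\log Q-O(1).
\]

For the second term let $q$ be large and $J=\lceil q^{2/\alpha}\rceil$.
Write $t=\thh-\theta_0\in[-1/2,1/2)$ and $p=\Pr\{|t|\ge1/(2J)\}$. Jensen's
inequality in each coordinate, followed by Cauchy--Schwarz, gives
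\[
  \Omega(q)\ge\sum_{|k|\le J}a_k\,(1-\E\cos2\pi kt)^2
  \ge(2J+1)\,a_J
  \left[1-\E\frac{\sin[(2J+1)\pi t]}{(2J+1)\sin\pi t}\right]^2 .
\]
The ratio inside the expectation is at most $1$, and it is at most $1/2$
when $|t|\ge1/(2J)$. Hence $\Omega(q)\ge(2J+1)a_Jp^2/4$.

By symmetry, $p$ is the same at every value of $\theta_0$. The open arcs
of radius $1/(2J)$ about $0$ and $1/J$ are disjoint. So $\thh$ provides a
test between these two locations with both error probabilities at most
$p$. The optimal test between two Gaussian means then forces
\[
  p\ge\bar\Phi\bigl(q\,|s(1/J)-s(0)|/2\bigr),
\]
which is bounded away from zero by Eq.~\eqref{eq:rough}. Therefore
$\Omega(q)\ge c_\alpha/q^2$ for large $q$, with $c_\alpha>0$. Dividing
Eq.~\eqref{eq:app-area} by $\log Q$ and letting $Q\to\infty$ gives
$2m_\alpha\ge2/\alpha+c_\alpha$. Thus $\beta_\alpha>1/2$.

\end{document}
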